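# Geometric Fabrics Almost Surely Avoid Strict Saddles Above a Damping Threshold That Is Sharp in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric fabric is a second-order system whose mass matrix may depend on the direction of motion. Forced by a potential and damped, it is meant to settle at a local minimum, but the existing arguments give only first-order stationarity. This paper determines how much damping closes that gap. Suppose that, at the strict saddles of a $C^2$ potential, the mass lies locally between $m_-$ and $m_+$, the Hessian is at most $a$, and the damping force is $b$ times velocity plus $\beta$ times momentum. If

$$(b+\beta m_+)(b+\beta m_-)>a\big(\sqrt{m_+}-\sqrt{m_-}\big)^2,$$

then only a null set of initial states converges to a strict saddle. For a Morse potential with compact sublevel sets on a manifold without boundary, almost every trajectory then converges to a local minimum.

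The threshold is exact in every dimension $n\ge5$ over Finsler energies with locally Lipschitz gradient. Whenever the opposite strict inequality holds, there is an example in which a nondegenerate saddle attracts an open set. In these dimensions, a matrix form of the condition has the optimal constant even for smooth Finsler energies and constant dampers.

## 1 Introduction

Ratliff, Van Wyk, Xie, Li and Rana [1] introduced optimization fabrics to separate a robot's nominal behavior from its task. A geometry of paths encodes the behavior, a Finsler energy sets priorities, and a potential $\psi$ describes the goal. Their main theorem, on energized fabrics and in particular geometric fabrics, states that the forced and damped system converges to a Karush–Kuhn–Tucker (KKT) point of $\psi$.

Saddles are KKT points too, and a robot that stops at one has not reached its goal. In classical mechanics this happens only from exceptional initial states. We show that for geometric fabrics the answer depends on the damping.

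Suppose the mass matrix $M$ satisfies $m_-I\preceq M\preceq m_+I$ near each strict saddle, the Hessian of $\psi$ there is at most $aI$ with $a>0$, and the damping matrix is $bI+\beta M$. The deciding inequality is

$$(b+\beta m_+)(b+\beta m_-)>a\big(\sqrt{m_+}-\sqrt{m_-}\big)^2. \tag{1}$$

We prove the following on manifolds without boundary.

1. Under (1), or its matrix form (4), the strict saddles of a $C^2$ potential attract a null set. They need not be isolated or nondegenerate. If $\psi$ is Morse with compact sublevel sets, almost every trajectory converges with finite length to a local minimum (Theorem 3.6).
2. If (1) is strictly reversed and $n\ge5$, some energy with Lipschitz gradient and some nondegenerate saddle obey these bounds, yet the saddle attracts an open set. This happens for every choice of geometry. Examples with smooth energies come within any factor $1+\varepsilon$ of satisfying (4) (Theorem 4.4).

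### 1.1 Related work: From stationary points to minima

The closest results are those of [1] and its successors [2, 3]. Theorem IV.4 of Van Wyk et al. [2] asserts convergence to a local minimum for every bounded positive definite damper. Theorem 4.4 shows that this fails even after a null set of initial states is discarded. Ratliff and Van Wyk [3] study convergence to the zero set of a forcing policy, a set that includes the saddles when the policy is a gradient. Hamiltonian descent [4] also uses nonquadratic kinetic energies, and approaches stationary points.

Almost sure saddle avoidance is known for the heavy ball system [5], for first-order methods [6], and for Hessian-driven damping [7, 8]. These results use stable manifold theorems for differentiable dynamics. The vector field of a non-Riemannian fabric is generally not differentiable at rest.

We borrow several tools. Our finite length argument is that of Haraux and Jendoubi [9], written in momentum coordinates. Our avoidance proof is a circle criterion argument of the kind used for dominant Lur'e systems [10], carried out in a weighted $L^2$ space as in inertial manifold theory [11]. A difference of square roots also appears in Monmarché's sharp contraction condition for kinetic Langevin dynamics [12], where the mass is constant and a positive Hessian varies. Stabilization by externally imposed vibration is classical [13]. Our examples must achieve it in an autonomous system whose total energy decreases, at every damping level below the threshold.

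### 1.2 Classical mechanics: Why a Finsler mass is different

With a constant mass matrix, a direction of negative curvature gives the linearized system a growing mode, whatever the damping. The states attracted to the saddle then lie on a submanifold of lower dimension.

A Finsler mass depends on the direction of the velocity and not on its size, so it need not settle down as the system stops. A slowly decaying mode can keep changing that direction, and the other modes then feel a mass that oscillates with undiminished amplitude.

A mode of stiffness $a$ has natural frequency between $\sqrt{a/m_+}$ and $\sqrt{a/m_-}$. For $b=0$, condition (1) reads

$$\beta>\sqrt{a/m_-}-\sqrt{a/m_+}.$$

The damping rate must exceed the spread of these frequencies.

### 1.3 Overview of the paper

Section 2 fixes the class of systems. Section 3 proves convergence and saddle avoidance, and Section 4 constructs the attracting saddles. Section 5 gives a design rule and an extension to inequality constraints.

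## 2 Preliminaries

### 2.1 Manifolds and notation

Throughout, $\mathcal X$ is a smooth $n$-manifold without boundary. It may be the interior of a manifold with boundary. We compute in coordinates and write $v=\dot x$. For a real symmetric matrix $S$ and $u\in\mathbb C^n$, put $S[u]=u^*Su$. The letter $C$ denotes a positive constant that may change from line to line.

Potentials are $C^2$. The *index* of a critical point is the number of negative eigenvalues of its Hessian, and a *strict saddle* is a critical point of positive index.

A potential is *Łojasiewicz* if near each critical point $x^*$ there is $\vartheta\in[\frac12,1)$ with

$$|\psi-\psi(x^*)|^\vartheta\le C|\partial\psi|.$$

Morse functions have this property, as do real analytic functions [14].

### 2.2 Energies, fabrics and dampers

**Definition 2.1.** A *Finsler energy* is a function $\mathcal L(x,v)$ that is positively homogeneous of degree 2 in $v$, has a locally Lipschitz gradient, and is strongly convex in $v$, locally uniformly in $x$. It is *smooth* if it is $C^\infty$ on $v\ne0$, *reversible* if it is even in $v$, and *Riemannian* if it is quadratic in $v$. Its momentum is $p=\partial_v\mathcal L$ and its mass is $M=\partial^2_{vv}\mathcal L$. Bounds on $M$ at a point $x$ are understood for almost every $v$.

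**Definition 2.2.** A *geometric fabric* is a Finsler energy together with a *bending term*: a locally Lipschitz force $f(x,v)$, positively homogeneous of degree 2 in $v$, with $v^Tf=0$. A *damper* is a locally Lipschitz pair $(B(x,v),\beta(x,v))$ with $B=B^T\succeq0$, $\beta\ge0$ and $B+\beta I\succ0$. The forced and damped fabric is

$$\dot x=v,\qquad \dot p=\partial_x\mathcal L-f-\partial\psi-Bv-\beta p. \tag{2}$$

*Remark 2.3.* This includes the geometric fabrics of [1] away from the boundary. There $f$ is the zero-work term produced by energization, and $Bv+\beta p=(B+\beta M)v$.

In [1], $\mathcal L$ is positive for $v\ne0$ and $M$ is only required to be invertible. This already implies $M\succ0$. The case $n=1$ is immediate. For $n\ge2$, $M$ is positive definite where $\mathcal L(x,\cdot)$ is minimal on the unit sphere, and its signature is constant on the sphere.

Definition 2.1 also admits gated terms such as $\min(v_1,0)^2$, which are used in the experiments of [1].

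By strong convexity, $(x,v)\mapsto(x,p)$ is a locally bi-Lipschitz homeomorphism. So (2) is a locally Lipschitz equation in $(x,p)$, including at rest, and its time-$t$ maps are locally bi-Lipschitz. Differentiating Euler's identity $\mathcal L=p^Tv-\mathcal L$ shows that the total energy $E=\mathcal L+\psi$ satisfies

$$\dot E=-v^TBv-2\beta\mathcal L. \tag{3}$$

## 3 Optimization to local minima

### 3.1 Convergence to a single point

Dissipation gives $v\to0$. This alone does not make $x$ converge, even for constant mass [15], which is why the last part of the next lemma needs a hypothesis on $\psi$.

**Lemma 3.1.** *If $x(t)$ stays in a compact set, then the solution exists for all $t\ge0$, $v\to0$ and $\partial\psi(x)\to0$. If $\psi$ is also Łojasiewicz, then $x(t)$ has finite length and converges to a critical point.*

*Proof.* By (3), the state stays in a compact set, on which $\dot E\le-|v|^2/C$. Fix an auxiliary Riemannian metric. Since $p=O(|v|)$ and $\dot p=-\partial\psi+O(|v|)$,

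$$\tfrac{d}{dt}\langle\partial\psi,p\rangle\le-|\partial\psi|^2+C|v||\partial\psi|+C|v|^2.$$

Put $\Gamma=|v|+|\partial\psi|$ and $\mathcal E=E+\varepsilon\langle\partial\psi,p\rangle$. For small $\varepsilon>0$ we get $\dot{\mathcal E}\le-\Gamma^2/C$. Thus $\Gamma$ is square integrable. It is also Lipschitz in $t$, so $\Gamma\to0$. It follows that $\mathcal E$ and $\psi(x)$ have a common limit $\psi_\infty$.

The limit set of $x$ is compact and consists of critical points at level $\psi_\infty$. Cover it by finitely many Łojasiewicz neighborhoods and take the largest exponent $\vartheta$. Since

$$0\le\mathcal E-\psi_\infty\le|\psi-\psi_\infty|+C\Gamma^2,$$

we have $(\mathcal E-\psi_\infty)^\vartheta\le C\Gamma$ for large $t$. If $\mathcal E$ reaches $\psi_\infty$, the system is at rest from then on. Otherwise $-\frac{d}{dt}(\mathcal E-\psi_\infty)^{1-\vartheta}\ge\Gamma/C$, so $|v|$ is integrable. ∎

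### 3.2 Well-damped saddles

At a critical point $x^*$, write $A=\partial^2\psi(x^*)$ and evaluate $B$ and $\beta$ at $(x^*,0)$.

**Definition 3.2.** The point $x^*$ is *well damped* if, in some chart, there are constant symmetric matrices with $0\prec M_-\preceq M\preceq M_+$ near $x^*$ and

$$(B+\beta M_+)[u]\;(B+\beta M_-)[u]>A[u]\Big(\sqrt{M_+[u]}-\sqrt{M_-[u]}\Big)^2 \tag{4}$$

for all nonzero $u\in\mathbb C^n$.

*Remark 3.3.* If $M_\pm=m_\pm I$, $A\preceq aI$ and $B\succeq bI$ with $b\ge0$, then (1) implies (4). For a Riemannian energy, every critical point is well damped under every damper: take $M_\pm=(1\pm\varepsilon)M(x^*)$ with $\varepsilon$ small.

The condition comes from an identity. Let $a,b,\beta$ be real, let $0<m_-\le m_+$, and put $m=\frac12(m_++m_-)$ and $w=\frac12(m_+-m_-)$. For $s=i\omega$,

$$\begin{aligned}
&|s(s+\beta)m+sb+a|^2-w^2|s(s+\beta)|^2\\
&\quad=\big(\sqrt{m_+m_-}\,\omega^2-a\big)^2+\omega^2\Big[(b+\beta m_+)(b+\beta m_-)-a\big(\sqrt{m_+}-\sqrt{m_-}\big)^2\Big].
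\end{aligned}\tag{5}$$

Indeed, both sides equal $m_+m_-\omega^4+[(b+\beta m_+)(b+\beta m_-)-2am]\omega^2+a^2$.

Fix a well-damped point. Since (4) is strict on the unit sphere, we may enlarge $M_+$ slightly and assume $M_-\prec M_+$. Put $M_0=\frac12(M_++M_-)$, $W=\frac12(M_+-M_-)$, and

$$P(s)=s(s+\beta)M_0+sB+A,\qquad T(s)=s(s+\beta)W^{1/2}P(s)^{-1}W^{1/2}.$$

**Lemma 3.4.** *There is $\eta>0$ such that $P(s)$ is invertible for $0<\operatorname{Re}s\le\eta$ and*

$$\gamma_0:=\sup_{\operatorname{Re}s=\eta}\|T(s)\|<1.$$

*Proof.* For complex matrices $\Delta$ of operator norm at most 1, put

$$M_\Delta=M_0+W^{1/2}\Delta W^{1/2},\qquad P_\Delta(s)=s(s+\beta)M_\Delta+sB+A.$$

Let $\Sigma$ be the set of $s$ at which some $P_\Delta(s)$ is singular. It is closed. It is bounded because $\operatorname{Re}u^*M_\Delta u\ge M_-[u]$.

Suppose $P_\Delta(s)u=0$ with $u\ne0$ and $s=i\omega\ne0$. Then $|u^*P(s)u|\le|s(s+\beta)|\,W[u]$. This contradicts (4), by (5) applied to the numbers $A[u]$, $B[u]$ and $M_\pm[u]$. So $\Sigma$ meets the imaginary axis at most at 0.

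Next, 0 is not an accumulation point of $\Sigma$. Otherwise there are nonzero $s_j\to0$, unit vectors $u_j\to u$ and $\Delta_j\to\Delta$ with $P_{\Delta_j}(s_j)u_j=0$. In the limit $Au=0$, hence $u^*A=0$. Multiplying the equation by $u^*/s_j$ and passing to the limit gives $u^*(\beta M_\Delta+B)u=0$. But the real part of this number is at least $(\beta M_-+B)[u]>0$.

By compactness, $\Sigma$ therefore misses some strip $0<\operatorname{Re}s\le\eta$. Taking $\Delta=0$ proves the first claim.

Now let $\operatorname{Re}s=\eta$, and suppose $|T(s)d|\ge|d|>0$. Choose a contraction $\Delta$ with $\Delta T(s)d=-d$. Then $P_\Delta(s)P(s)^{-1}W^{1/2}d=0$, a contradiction. So $\|T(s)\|<1$ on this line. As $|s|\to\infty$, $T(s)$ tends to $W^{1/2}M_0^{-1}W^{1/2}$, whose norm is below 1 because $W\prec M_0$. ∎

The next lemma takes the place of the stable manifold theorem.

**Lemma 3.5.** *Let $x^*$ be well damped and of index at least $k$. There is an open neighborhood $U$ of $(x^*,0)$ such that the states whose trajectories stay in $U$ for all $t\ge0$ form a set of Hausdorff dimension at most $2n-k$.*

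*Proof.* Take $U$ to be a product of small coordinate balls in $x$ and $p$. Let $(x,v,p)$ and $(\tilde x,\tilde v,\tilde p)$ be two trajectories that stay in $U$. Write $(\xi,\nu,q)$ for their difference and $z=(\xi,q)$. Define

$$y=W^{1/2}\nu,\qquad d=W^{-1/2}\big(\partial_v\mathcal L(x,v)-\partial_v\mathcal L(x,\tilde v)-M_0\nu\big).$$

The bounds $-W\preceq M-M_0\preceq W$ give $|d|\le|y|$.

We first control the remaining terms. Homogeneity and local Lipschitz continuity give

$$|\partial_v\mathcal L(x,\tilde v)-\partial_v\mathcal L(\tilde x,\tilde v)|\le C|\tilde v||\xi|.$$

They also bound the difference of the two values of $\partial_x\mathcal L-f$ by $C(|v|+|\tilde v|)(|\xi|+|\nu|)$. Moreover $|\nu|\le C|z|$, the Hessian of $\psi$ is continuous, and the damper is locally Lipschitz. Hence

$$\dot\xi=\nu,\qquad q=M_0\nu+W^{1/2}d+r_1,\qquad \dot q=-A\xi-B\nu-\beta q+r_2,$$

where $|r_1|+|r_2|$ is at most an arbitrarily small multiple of $|z|$ once $U$ is small. Eliminating $\nu$ gives

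$$\dot z=\mathcal Nz+\mathcal Bd+r,\qquad y=\mathcal Cz+\mathcal Dd+r',\qquad |r|+|r'|\le\varepsilon|z|.$$

Here the four matrices are constant, $\varepsilon\to0$ as $U$ shrinks, and

$$\mathcal N=\begin{pmatrix}0&M_0^{-1}\\-A&-\beta I-BM_0^{-1}\end{pmatrix},\qquad \mathcal C(sI-\mathcal N)^{-1}\mathcal B+\mathcal D=-T(s).$$

The eigenvectors of $\mathcal N$ with eigenvalue $s$ are the vectors $(\xi,sM_0\xi)$ with $P(s)\xi=0$. By Lemma 3.4, $\mathbb R^{2n}=V^+\oplus V^-$, where the spectrum on $V^+$ lies in $\operatorname{Re}s>\eta$ and that on $V^-$ lies in $\operatorname{Re}s\le0$.

For real $s$, the matrix $P(s)$ is symmetric. Its $k$ smallest eigenvalues are negative at $s=0$ and positive for large $s$, so each vanishes at some $s>0$. Therefore $\dim V^+\ge\sum_{s>0}\dim\ker P(s)\ge k$.

Split $z(0)=z^++z^-$ accordingly, and set

$$\zeta(t)=\begin{cases}e^{t\mathcal N}z^+,&t<0,\\ z(t)-e^{t\mathcal N}z^-,&t\ge0.\end{cases}$$

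Extend $z,y,d,r,r'$ by zero to $t<0$. Then $\zeta$ is continuous and solves $\dot\zeta=\mathcal N\zeta+\mathcal Bd+r$ almost everywhere on $\mathbb R$. All these functions have finite norm $\|h\|^2=\int_{\mathbb R}e^{-2\eta t}|h|^2dt$. Plancherel's theorem on the line $\operatorname{Re}s=\eta$ gives

$$\|\mathcal C\zeta+\mathcal Dd\|\le\gamma_0\|d\|+C\|r\|,\qquad \|\zeta\|\le C(\|d\|+\|r\|),$$

with constants independent of $U$.

On $t\ge0$, the function $e^{t\mathcal N}z^-$ grows at most polynomially, so its weighted norm is at most $C|z^-|$. Thus

$$\|d\|\le\|y\|\le\gamma_0\|d\|+C\varepsilon\|z\|+C|z^-|,\qquad \|z\|\le\|\zeta\|+C|z^-|.$$

Since $\gamma_0<1$, these inequalities yield $\|\zeta\|\le C\varepsilon\|\zeta\|+C|z^-|$. For small $U$ we obtain $\|\zeta\|\le C|z^-|$. The part of the integral over $t<0$ gives $|z^+|\le C\|\zeta\|$.

So any two states that remain in $U$ satisfy $|z^+|\le C|z^-|$. These states form a Lipschitz graph over a subset of $V^-$. ∎

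### 3.3 The optimization theorem

**Theorem 3.6 (Almost sure optimization).** *Consider a geometric fabric on $\mathcal X$, with any damper and a $C^2$ potential $\psi$.*

1. *For each $k\ge1$, the initial states from which $x(t)$ converges to a well-damped critical point of index at least $k$ form a set of Hausdorff dimension at most $2n-k$.*
2. *Suppose $\psi$ is Łojasiewicz, its sublevel sets are compact, and its strict saddles are well damped. Then every trajectory has finite length and converges to a critical point. For almost every initial state, the Hessian at the limit is positive semidefinite. If $\psi$ is Morse, that limit is a strict local minimum.*

*Proof.* Countably many neighborhoods $U_j$ from Lemma 3.5 cover the rest states at the critical points in part 1. Let $S_j$ be the set of states that remain in $U_j$ forever.

If $x(t)$ converges to one of these points, then $v\to0$ by Lemma 3.1. The state therefore lies in some $S_j$ at some integer time. Locally bi-Lipschitz maps and countable unions preserve the dimension bound, which proves part 1.

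In part 2, identity (3) confines $x(t)$ to a compact sublevel set. Apply Lemma 3.1, and then part 1 with $k=1$. ∎

## 4 Attracting saddles below the threshold

In this section fix $n\ge5$, $0<m_-<m_+$, $a>0$, and $b,\beta\ge0$ with $b+\beta>0$. Assume

$$(b+\beta m_+)(b+\beta m_-)<a\big(\sqrt{m_+}-\sqrt{m_-}\big)^2. \tag{6}$$

Keep $m$ and $w$ as in (5), and put $g=1/m$ and $c=\beta+bg>0$. The left side of (6) is at least $b\beta(m_++m_-)$, so $a>b\beta$.

We first stabilize a saddle with a prescribed periodic mass. We then build a Finsler energy in which two further coordinates act as a clock and produce that mass.

### 4.1 Stabilization by a periodic mass

Let $\mathcal G$ be the convex set of symmetric matrices with $m_+^{-1}I\prec G\prec m_-^{-1}I$. A *modulation* is a piecewise continuous function $G(t)$ with values in a compact subset of $\mathcal G$. Consider

$$\dot\xi=G(t)q,\qquad \dot q=-A'\xi-\beta q-bG(t)q, \tag{7}$$

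which we abbreviate as $\dot z=\mathcal A(G(t))z$.

**Lemma 4.1 (Amplification).** *For $A'=aI_2$, there are $\gamma,\tau_0>0$ and a $\tau_0$-periodic modulation whose transition matrix $\Phi$ over one period has the eigenvalue $e^{\gamma\tau_0}$.*

*Proof.* Put

$$\zeta(s)=m+\frac{a+bs}{s(s+\beta)},\qquad \Omega=\frac{\sqrt a}{(m_+m_-)^{1/4}}.$$

By (5) and (6), $|\zeta(i\Omega)|<w$. Choose $s=\gamma+i\Omega$ with $\gamma>0$ and $|\zeta(s)|<w$. Identify $\mathbb R^2$ with $\mathbb C$ and define

$$G(t)^{-1}\nu=m\nu-\zeta(s)e^{2i\Omega t}\bar\nu.$$

This real linear map is symmetric with eigenvalues $m\pm|\zeta(s)|$, so $G$ is a modulation. The functions $\xi=e^{st}/s$ and $q=(m-\zeta(s))e^{st}$ solve (7). Take $\tau_0=2\pi/\Omega$. ∎

We now use this instability to cancel the instability of a saddle.

**Lemma 4.2 (Stabilization).** *Let $A'=\operatorname{diag}(a,a,-\varepsilon,a,\dots,a)$ have size $n-2$. For small $\varepsilon>0$, some smooth periodic modulation makes (7) exponentially stable.*

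*Proof.* Coordinates after the third decay if they are left uncoupled with inverse mass $g$. So assume $A'$ has size 3.

Split the state as $\mathbb R^4\oplus\mathbb R^2$, according to positive and negative stiffness, and denote the two parts by subscripts 1 and 2. Then

$$\mathcal N:=\mathcal A(gI)=\operatorname{diag}(\mathcal N_1,\mathcal N_2),\qquad \mathcal N_1=\begin{pmatrix}0&gI\\-aI&-cI\end{pmatrix},\qquad \mathcal N_2=\begin{pmatrix}0&g\\\varepsilon&-c\end{pmatrix}.$$

Choose $\sigma\in(0,c)$ with $\|e^{t\mathcal N_1}\|\le Ce^{-\sigma t}$. The eigenvalues of $\mathcal N_2$ are $\mu>0$ and $-c-\mu$, where $\mu\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $\mu<\min(\gamma,\sigma)$.

Right and left eigenvectors for $\mu$ are $\mathbf e=(g,\mu)$ and $\ell=(\mu+c,g)$, placed in the second block. Note that $\ell^T\mathbf e>0$. Let $\mathcal S$ be the semigroup of transition matrices of all modulations on finite intervals.

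*Step 1: some $\Psi\in\mathcal S$ satisfies $\ell^T\Psi\mathbf e=0$.*

Suppose not. Every modulation can be deformed linearly to $gI$, so continuity gives $\ell^T\Psi\mathbf e>0$ for all $\Psi\in\mathcal S$. Insert $j$ periods of the modulation of Lemma 4.1, acting on the first block, between any $\Psi,\Psi'\in\mathcal S$. This gives

$$(\ell^T\Psi')_1\Phi^j(\Psi\mathbf e)_1+(\ell^T\Psi')_2\,e^{j\tau_0\mathcal N_2}(\Psi\mathbf e)_2>0.$$

The semigroup is invariant under conjugation by $R=\operatorname{diag}(-I_4,I_2)$. Replacing $\Psi$ by $R\Psi R$ reverses the sign of the first term and preserves the second. Therefore

$$(\ell^T\Psi')_1\Phi^j(\Psi\mathbf e)_1=O(e^{j\tau_0\mu})\qquad(j\to\infty). \tag{8}$$

Let $V$ be the span of the columns $(\Psi\mathbf e)_1$, and $V'$ the span of the rows $(\ell^T\Psi')_1$. Both are invariant under $e^{t\mathcal N_1}$ for $t\ge0$, and hence under $\mathcal N_1$.

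For small $h\in\mathbb R^2$, use the constant modulation $\begin{pmatrix}gI&h\\h^T&g\end{pmatrix}$ on $[0,t]$, and differentiate its transition matrix at $t=0$. We find $\mu(h,-bh)\in V$ and $(\mu+\beta)(0,h^T)\in V'$. Also,

$$\mathcal N_1\binom{h}{-bh}=-bg\binom{h}{-bh}+\binom{0}{(b\beta-a)h},\qquad (0,h^T)\mathcal N_1=(-ah^T,-ch^T).$$

Since $a>b\beta\ge0$, both spans have dimension 4. So (8) gives $\|\Phi^j\|=O(e^{j\tau_0\mu})$. This contradicts $\mu<\gamma$.

*Step 2: follow this $\Psi$ by a long interval with $G=gI$.*

The kernel of $\ell^T$ is the stable subspace of $\mathcal N$. In the splitting $\mathbb R\mathbf e\oplus\ker\ell^T$,

$$e^{t\mathcal N}\Psi=\begin{pmatrix}0&O(e^{\mu t})\\O(e^{-\sigma t})&O(e^{-\sigma t})\end{pmatrix}.$$

The square of this matrix is $O(e^{(\mu-\sigma)t})$, so its spectral radius is below 1 for large $t$.

Repeat the resulting modulation periodically and mollify it. Its values stay in a compact convex subset of $\mathcal G$. The transition matrix depends continuously on the modulation in $L^1$, so a fine enough mollification keeps the spectral radius below 1. ∎

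Fix this $A'$ and this periodic $G$. We need stability to persist when the clock runs slightly off speed. With $\Psi(t,\theta)$ the transition matrix of (7), the periodic positive definite matrix

$$Q(\theta)=\int_\theta^\infty\Psi(t,\theta)^T\Psi(t,\theta)\,dt$$

satisfies $Q'+\mathcal A^TQ+Q\mathcal A=-I$. Differentiating $z^TQ(\theta(t))z$ yields $\kappa,\eta_0>0$ with the following property. If $|\dot\theta-1|\le\eta_0$ and $\dot z=\mathcal A(G(\theta(t)))z+r$, then

$$|z(t)|\le Ce^{-\kappa t}|z(0)|+C\int_0^te^{-\kappa(t-t')}|r(t')|\,dt'. \tag{9}$$

### 4.2 A clock inside the energy

Write $x=(x_1,x_2,\xi)$, $p=(p_1,p_2,q)$ and $y_j=(x_j,p_j)$. The clock consists of two oscillators,

$$\dot x_j=gp_j,\qquad \dot p_j=-a_jx_j-(\beta+b_0g)p_j\qquad(j=1,2). \tag{10}$$

We equip it with a reference solution $\bar y$, a phase $\theta(p_1,p_2)$ and an amplitude $\rho(p_1,p_2)$. There are two versions, each using a small $\lambda\in(0,\kappa/2)$.

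**The logarithmic clock.** Take $\lambda_1=\lambda$, $\lambda_2=3\lambda/2<c/2$, $b_0=b$ and $a_j=m\lambda_j(c-\lambda_j)$. Put

$$\bar p_j=e^{-\lambda_jt},\qquad \theta=\frac2\lambda\log\Big|\frac{p_1}{p_2}\Big|,\qquad \rho=\frac{|p_1p_2|}{\sqrt{p_1^2+p_2^2}},$$

with $\rho(0,0)=0$.

**The rotating clock, for $\beta=0$.** Let $\tau$ be a large multiple of the period of $G$, and let $\omega=\pi/\tau$. Take $\lambda_1=\lambda_2=\lambda$, $b_0=2m\lambda\le b$ and $a_j=m(\lambda^2+\omega^2)$. Put

$$\bar p_1+i\bar p_2=e^{(-\lambda+i\omega)t},\qquad \theta=\frac{\arg(p_1+ip_2)}{\omega},\qquad \rho=|p_1+ip_2|.$$

In both cases we choose the parameters so that $0<a_j\le a$. The formulas give three properties.

- The transition matrix of oscillator $j$ is $O(e^{-\lambda_jt})$.
- Along $\bar y$, we have $\dot\theta=1$ and $\rho\ge e^{-\lambda_2t}/\sqrt2$.
- On $\rho>0$, the matrix $G(\theta)$ is well defined, even and homogeneous of degree 0 in $(p_1,p_2)$. The derivatives of $\theta$ and $\log\rho$ of order $l=1,2$ are $O(\rho^{-l})$.

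Let $w_0=w$ for the logarithmic clock and $w_0=wb_0/b$ for the rotating clock. Define

$$A=\operatorname{diag}(a_1,a_2,A'),\qquad B=\operatorname{diag}(b_0I_2,bI),\qquad M_\pm=mI\pm\operatorname{diag}(w_0I_2,wI). \tag{11}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For $N\ge1$, set

$$H(p)=\frac g2|p|^2+K(p),\qquad K=\chi\Big(\frac1N\log\frac{|q|}{\rho}\Big)\,\frac12q^T\big(G(\theta)-gI\big)q,$$

with $K=0$ where $q=0$ or $\rho=0$.

**Lemma 4.3.** *For large $N$, the Legendre transform $\mathcal L$ of $H$ is a reversible Finsler energy with $M_-\preceq M\preceq M_+$. For the rotating clock it is smooth.*

*Proof.* The function $H$ is even and homogeneous of degree 2. It is smooth off $Z=\{q=0,\ \rho=0\}$. This set is the origin for the rotating clock and a union of two lines for the logarithmic clock.

The cutoff vanishes unless $|q|\le e^{-N}\rho$. In that region, its derivatives of order $l=1,2$ are $O(N^{-1}|q|^{-l})$. The other factor of $K$ is $O(|q|^2)$, has gradient $O(|q|)$, and has Hessian $\operatorname{diag}(0,G(\theta)-gI)+O(|q|/\rho)$. Hence, uniformly off $Z$,

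$$|\partial K|\le C|q|,\qquad \partial^2H=\operatorname{diag}\big(gI_2,\ (1-\chi)gI+\chi G(\theta)\big)+O(1/N).$$

The leading matrix ranges over a compact set lying strictly between $M_+^{-1}$ and $M_-^{-1}$. So $M_+^{-1}\preceq\partial^2H\preceq M_-^{-1}$ off $Z$ for large $N$.

The bounds on $K$ and $\partial K$ show that $H$ is $C^1$ across $Z$. Segments missing $Z$ are dense among all segments, so $H-\frac12p^TM_+^{-1}p$ and $\frac12p^TM_-^{-1}p-H$ are convex on $\mathbb R^n$. Legendre duality inverts these bounds and preserves evenness and homogeneity. For the rotating clock, smoothness of $\mathcal L$ off the origin follows from the inverse function theorem. ∎

### 4.3 Sharpness of the threshold

**Theorem 4.4 (Attracting saddles).** *Let $n\ge5$, $0<m_-<m_+$, $a>0$, and $b,\beta\ge0$ with $b+\beta>0$, and assume (6).*

1. *Take the damper $(bI,\beta)$. There are a reversible, position-independent Finsler energy on $\mathbb R^n$ with $m_-I\preceq M\preceq m_+I$, and a nonsingular diagonal matrix $A\preceq aI$ of index one, with the following property. For every bending term, and every smooth $\psi$ with $\partial\psi(0)=0$ and $\partial^2\psi(0)=A$, a nonempty open set of initial states converges exponentially to rest at $0$.*
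2. *If $\beta=0$, the same holds with a smooth energy, after replacing $bI$ by a suitable constant matrix $0\prec B\preceq bI$. This energy has mass bounds $M_\pm$ for which the right side of (4) is at most $a(\sqrt{m_+}-\sqrt{m_-})^2/b^2$ times the left side, for every $u$.*

*Proof.* Use the logarithmic clock in part 1 and the rotating clock in part 2, with the matrices (11) and the energy of Lemma 4.3.

Write the actual state as $\alpha(x,p)$, with $0<\alpha\le1$. By homogeneity, (2) becomes

$$\dot x=\partial H(p),\qquad \dot p=-Ax-\beta p-B\,\partial H(p)+r,$$

where $|r|\le C\alpha(|x|+|p|)^2$ on bounded sets. The term $r$ contains the bending force and the nonlinear part of $\partial\psi$.

Put $z=(\xi,q)$ and $\delta=|y(0)-\bar y(0)|+|z(0)|+\alpha$. Let $\delta<\eta$ with $\eta$ small, and consider an interval $[0,t_1]$ on which

$$|y_j-\bar y_j|\le\eta e^{-\lambda_jt}\quad(j=1,2),\qquad |z|\le\eta e^{-2\lambda t}. \tag{12}$$

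The constants below do not depend on $\eta$, $\delta$ or $t_1$.

On this interval $\rho\ge\frac12e^{-\lambda_2t}$, so $|q|/\rho\le2\eta<e^{-2N}$. The cutoff therefore equals 1, and $\partial_qH=G(\theta)q$. Since $|r|\le C\alpha e^{-2\lambda t}$, we obtain

$$\dot z=\mathcal A(G(\theta))z+O(\alpha e^{-2\lambda t}).$$

The clock solves (10) with an additional forcing of size $O(|z|+\alpha e^{-2\lambda t})$.

In particular, both $p_j-\bar p_j$ and its time derivative are $O(\eta e^{-\lambda_jt})$. The formula for $\theta$ then gives $|\dot\theta-1|\le C\eta$, for either clock. Fix $\eta$ so that this is at most $\eta_0$. As $2\lambda<\kappa$, estimate (9) yields

$$|z(t)|\le C\delta e^{-2\lambda t}.$$

The forcing of the clock is therefore $O(\delta e^{-2\lambda t})$. As $\lambda_j<2\lambda$, variation of constants yields

$$|y_j-\bar y_j|\le C\delta e^{-\lambda_jt}.$$

If $C\delta<\eta/2$, these bounds strictly improve (12), which then holds for all $t\ge0$ by continuity. For fixed small $\alpha$, this covers a neighborhood of the actual initial state $\alpha(\bar y(0),0)$. All those states converge exponentially to the origin.

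It remains to check the last claim of part 2. For a unit vector $u$, put $w_u=wB[u]/b\le w$. By (11), $M_\pm[u]=m\pm w_u$. Concavity of the square root gives

$$\sqrt{M_+[u]}-\sqrt{M_-[u]}=\frac{2w_u}{\sqrt{m+w_u}+\sqrt{m-w_u}}\le\frac{2w_u}{\sqrt{m_+}+\sqrt{m_-}}=\frac{B[u]}{b}\big(\sqrt{m_+}-\sqrt{m_-}\big).$$

Since $A[u]\le a$ and the left side of (4) is $B[u]^2$, the claim follows. ∎

*Remark 4.5.* One may take $f=0$ and $\psi=\frac12x^TAx+\frac14x_5^4$. The fabric is then the energization of straight-line motion, and $\psi$ is a Morse polynomial with compact sublevel sets. So every hypothesis of Theorem 3.6(2) holds except the damping condition.

The ratio $m_+/m_-$ may be arbitrarily close to 1. The factor in part 2 tends to 1 as $b$ increases to the threshold. Thus, even for smooth energies, Theorem 3.6 becomes false if the left side of (4) is multiplied by any constant greater than 1.

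## 5 Behavior design with well-damped fabrics

### 5.1 Damping

Fabrics are often damped by adding $-\beta\dot x$ to the acceleration, which is the damper $(0,\beta)$. Critical damping of a mode with stiffness $a$ and mass $m_-$ means $\beta=2\sqrt{a/m_-}$. Half of this always suffices.

**Corollary 5.1.** *Suppose $M\succeq m_-I$ near a critical point and $A\preceq aI$, with $a,m_->0$. If $\beta\ge\sqrt{a/m_-}$, the point is well damped. For $n\ge5$ and $B=0$, no smaller positive $\beta$ guarantees almost sure saddle avoidance over the energies of Definition 2.1.*

*Proof.* A local upper bound $m_+$ exists by homogeneity and Lipschitz continuity. Then $\beta^2m_+m_-\ge am_+>a(\sqrt{m_+}-\sqrt{m_-})^2$, so Remark 3.3 applies. If $0<\beta<\sqrt{a/m_-}$, then (6) holds with $b=0$ and large $m_+$, so Theorem 4.4 applies. ∎

### 5.2 Inequality constraints

Let $\mathcal K=\{x\in\mathbb R^n:c_1(x),\dots,c_J(x)\ge0\}$ be compact, where the $c_i$ are smooth and the active gradients are linearly independent at every point. Given a geometric fabric $(\mathcal L,f)$ on $\mathbb R^n$, add the barrier energy $\sum_i\dot c_i^2/(8c_i)$. This is an ungated version of the limit-avoidance energy in [1].

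The classical device of squared slack variables (see [16]) removes the singularity. The set

$$\widehat{\mathcal K}=\{(x,u):c_i(x)=u_i^2\text{ for all }i\}$$

is a compact $n$-manifold without boundary. On it the total energy Lagrangian becomes the Finsler energy $\mathcal L(x,\dot x)+\frac12|\dot u|^2$. We pull back $f$ and $\psi$, solve (2) on $\widehat{\mathcal K}$ with a constant damper $(0,\beta)$, and project to $x$. The resulting trajectories may touch the boundary of $\mathcal K$ but never leave $\mathcal K$.

**Corollary 5.2.** *Suppose that $\psi$ and the $c_i$ are real analytic, or that the pullback $\hat\psi$ is Morse. There is $\beta_0\ge0$, equal to 0 if $\mathcal L$ is Riemannian, such that the following holds for $\beta>\beta_0$. Almost every initial state converges to a KKT point of $\min_{\mathcal K}\psi$ at which the restriction of $\psi$ to the active face has positive semidefinite Hessian. In the Morse case, this point is a strict local minimum on $\mathcal K$.*

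*Proof.* Cover $\widehat{\mathcal K}$ by finitely many relatively compact coordinate balls. Corollary 5.1, or Remark 3.3 in the Riemannian case, gives $\beta_0$ above which all critical points are well damped. Theorem 3.6 then applies to $\hat\psi$.

At a limit with active set $I$, extend $c_I$ to local coordinates $(c_I,y)$. Then $(u_I,y)$ are coordinates on $\widehat{\mathcal K}$, and $\hat\psi=\psi((u_i^2)_{i\in I},y)$. Criticality means $\partial_y\psi=0$.

The Hessian of $\hat\psi$ is block diagonal, with entries $2\,\partial\psi/\partial c_i$ and the block $\partial^2_{yy}\psi$. Its semidefiniteness gives nonnegative multipliers and the stated second-order condition. Finally, $(u_I,y)\mapsto((u_i^2)_{i\in I},y)$ maps neighborhoods onto relative neighborhoods in $\mathcal K$. So strict local minima project to strict local minima. ∎

## 6 Conclusions

Energy dissipation brings a bounded fabric trajectory to stationarity, but it does not rule out an open set of trajectories ending at a saddle. Condition (4) does, and it involves only the damper, the Hessian of the potential and bounds on the mass. The geometry can still be designed freely. For $n\ge5$, the scalar threshold is exact over energies with locally Lipschitz gradient, and the constant in the matrix condition is optimal over smooth energies.

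We have not settled equality in (1), sharpness in dimensions two to four, or the exact scalar threshold for smooth energies. Our results concern geometric fabrics and do not cover general energized fabrics. Boundary limits are treated only for the barrier of Section 5.2.
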